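# A Short Proof of the Ando–Zhang Bound for Learning on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the oracle inequality of Ando and Zhang for multi-class transductive learning with quadratic regularization. The constants and assumptions are unchanged: the one-versus-all loss is non-negative, convex, and Lipschitz on two separated sublevel sets. The original proof combines a subgradient stability inequality with a case analysis. We replace both by one comparison of objective values, which involves no derivatives, duality or passage to a limit. We then derive their graph-cut and pure-component bounds, for such losses that vanish at the targets.

## 1 Introduction

In graph-based learning, the labels of a few nodes are extended to the rest by minimizing a loss plus a quadratic penalty. Ando and Zhang [1, Theorem 1] bounded the expected classification error of this method by the best regularized risk plus a moment of the diagonal of the kernel matrix. All the generalization bounds in their paper follow from this theorem.

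Their proof first invokes a stability inequality, adapted from [6], which uses a subgradient of the loss to bound the change in a score when one label is added. A case analysis around a midpoint threshold turns this into a bound on the classification error, and leave-one-out averaging finishes the argument. The stability inequality is not proved in [1]. Inequalities of this type are usually obtained from subgradient optimality conditions, duality or Bregman divergences; see [2, 5] and the journal version [3] of [1]. The recent treatment in [4] also starts from a stability lemma, proved with Bregman divergences.

The purpose of this paper is to prove the theorem without estimating stability. We take the solutions obtained with and without one label, and move them a short way toward each other. This perturbation is due to Bousquet and Elisseeff [2, Lemma 20], who used it to prove stability for losses that are Lipschitz over the whole range of predictions. Our observation is that any one step that keeps a score inside a sublevel set of the loss already bounds the distance of the held-out score from that set, with exactly the constant required. That distance is what decides the classification. The implication (3) that we prove in this way is implicit in [1], and the averaging that follows it is the standard one used there.

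Section 2 contains the whole proof. Sections 3 and 4 derive its consequences for Laplacian regularization and dimension reduction, following the outline of [1].

## 2 Transductive Learning Model

There are $m$ nodes, and node $j$ has a fixed label $y_j\in\{1,\dots,K\}$. The learner sees the labels on a uniformly random set $Z_n$ of $n$ nodes, where $1\le n<m$. It outputs scores $f=[f_{j,k}]\in\mathbb R^{m\times K}$ and assigns to each node a class of largest score, with ties broken by any fixed rule. We set $\mathrm{err}(f_{j,\cdot},y_j)=1$ if this class differs from $y_j$, and $0$ otherwise.

Let $\mathbf K$ be a symmetric positive definite $m\times m$ matrix, and let $\phi_0:\mathbb R\times\{0,1\}\to\mathbb R$. With $\delta$ the Kronecker delta, define

$$
\|u\|^2=u^T\mathbf K^{-1}u,\qquad Q(f)=\sum_{k=1}^K\|f_{\cdot,k}\|^2,\qquad \phi(f_{j,\cdot},y_j)=\sum_{k=1}^K\phi_0(f_{j,k},\delta_{k,y_j}).
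$$

For $\lambda>0$ and a set $U$ of nodes of any size, let

$$
\hat f(U)=\arg\min_f\Big[\frac1n\sum_{i\in U}\phi(f_{i,\cdot},y_i)+\lambda Q(f)\Big]. \tag{1}
$$

For a non-negative convex loss the objective is continuous, coercive and strictly convex, so the minimizer exists and is unique. The learner uses $\hat f(Z_n)$, and its expected error is

$$
\mathcal E=\mathbf E_{Z_n}\frac1{m-n}\sum_{j\notin Z_n}\mathrm{err}(\hat f_{j,\cdot}(Z_n),y_j).
$$

The diagonal of $\mathbf K$ enters through the Cauchy–Schwarz inequality. If $e_j$ is the $j$-th coordinate vector, then

$$
u_j^2=\big((\mathbf Ke_j)^T\mathbf K^{-1}u\big)^2\le \mathbf K_{j,j}\|u\|^2. \tag{2}
$$

**Theorem 1** (Ando and Zhang [1]). *Let $a,b,c>0$, and put $J_y=\{x:\phi_0(x,y)\le a\}$ for $y\in\{0,1\}$. Suppose that*

*(i) each $\phi_0(\cdot,y)$ is non-negative and convex;*

*(ii) each $\phi_0(\cdot,y)$ is $b$-Lipschitz on $J_y$;*

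*(iii) $\inf J_1-\sup J_0=c$.*

*Then for all $\lambda>0$ and $p>0$,*

$$
\mathcal E\le\frac1a\inf_f\Big[\frac1m\sum_{j=1}^m\phi(f_{j,\cdot},y_j)+\lambda Q(f)\Big]+\Big(\frac{b\,\mathrm{tr}_p(\mathbf K)}{\lambda nc}\Big)^p,
$$

*where $\mathrm{tr}_p(\mathbf K)=\big(\frac1m\sum_j\mathbf K_{j,j}^p\big)^{1/p}$.*

**Proof.** Write $Z=Z_n$, draw $j$ uniformly from outside $Z$, and let $T=Z\cup\{j\}$. We claim that

$$
\hat f(Z)\text{ misclassifies }j\ \text{ and }\ \phi(\hat f_{j,\cdot}(T),y_j)<a\quad\Longrightarrow\quad b\mathbf K_{j,j}\ge\lambda nc. \tag{3}
$$

Assume the left side. Some score $\hat f_{j,k}(Z)$ is at distance at least $c/2$ from its target set $J=J_{\delta_{k,y_j}}$, since otherwise the correct class would win strictly, by (iii). Fix this $k$ and write $\psi_i=\phi_0(\cdot,\delta_{k,y_i})$. Problem (1) separates over columns, so the $k$-th columns $u$ of $\hat f(T)$ and $v$ of $\hat f(Z)$ minimize $F_T$ and $F_Z$ respectively, where

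$$
F_U(z)=\sum_{i\in U}\psi_i(z_i)+\lambda n\|z\|^2.
$$

Put $d=v-u$. Since $\psi_j(u_j)<a$, we can fix $t\in(0,1)$ with $u_j+td_j\in J$. By the choice of $k$,

$$
(1-t)|d_j|=|v_j-(u_j+td_j)|\ge c/2. \tag{4}
$$

Now move $u$ to $u+td=(1-t)u+tv$, and move $v$ to $v-td=tu+(1-t)v$. The terms of $F_T(u)+F_Z(v)$ change as follows.

- For $i\in Z$, the sum $\psi_i(u_i)+\psi_i(v_i)$ does not increase, by convexity.
- The remaining loss $\psi_j(u_j)$ increases by at most $bt|d_j|$, by (ii).
- The sum $\|u\|^2+\|v\|^2$ decreases by exactly $2t(1-t)\|d\|^2$, by expanding the squares.

The total cannot decrease, because $u$ and $v$ are minimizers. Hence $b|d_j|\ge2\lambda n(1-t)\|d\|^2$. By (2) and (4),

$$
b\mathbf K_{j,j}|d_j|\ \ge\ 2\lambda n(1-t)d_j^2\ \ge\ \lambda nc\,|d_j|\ >\ 0,
$$

which proves (3).

It remains to average. The set $T$ is a uniform $(n+1)$-subset of the nodes, and given $T$, the node $j$ is uniform in $T$. For every fixed $f$, the optimality of $\hat f(T)$ therefore gives

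$$
\begin{aligned}
\mathbf E\,\phi(\hat f_{j,\cdot}(T),y_j)
&=\frac1{n+1}\mathbf E\sum_{i\in T}\phi(\hat f_{i,\cdot}(T),y_i)\\
&\le\frac1{n+1}\mathbf E\Big[\sum_{i\in T}\phi(f_{i,\cdot},y_i)+\lambda nQ(f)\Big]
\le\frac1m\sum_{i=1}^m\phi(f_{i,\cdot},y_i)+\lambda Q(f).
\end{aligned}
$$

By (3),

$$
\mathcal E\le\Pr\big[\phi(\hat f_{j,\cdot}(T),y_j)\ge a\big]+\Pr\big[\mathbf K_{j,j}^p\ge(\lambda nc/b)^p\big].
$$

Apply Markov's inequality to each term, using $\mathbf E\,\mathbf K_{j,j}^p=\mathrm{tr}_p(\mathbf K)^p$. ∎

The saving comes from (4). A stability argument seeks a bound on $|d_j|$, so it must remove the factor $1-t$ by a limit or accept a worse constant. Here $(1-t)|d_j|$ is itself the distance we need, and every admissible $t$ gives the same conclusion. The Lipschitz condition is used once, between two points of $J$. The proof thus applies directly to the squared loss $(x-y)^2$, which is not globally Lipschitz and has $a=1/16$ and $b=c=1/2$.

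## 3 Laplacian regularization

Let $G$ be an undirected graph on the nodes, with weights $w_{j,j'}\ge0$. Its Laplacian $\mathcal L(G)$ is the symmetric matrix with $z^T\mathcal L(G)z=\frac12\sum_{j,j'}w_{j,j'}(z_j-z_{j'})^2$. The definitions and theorems of this section are those of [1].

**Definition 1.** *For a diagonal matrix $\mathbf S$ with entries $\mathbf S_j>0$, let $\mathcal L_{\mathbf S}=\mathbf S^{-1/2}\mathcal L(G)\mathbf S^{-1/2}$, $s=\sum_j\mathbf S_j^{-1}$, and*

$$
\mathrm{cut}(\mathcal L_{\mathbf S},y)=\sum_{j,j':\,y_j\ne y_{j'}}\frac{w_{j,j'}}2\big(\mathbf S_j^{-1}+\mathbf S_{j'}^{-1}\big)+\sum_{j,j':\,y_j=y_{j'}}\frac{w_{j,j'}}2\big(\mathbf S_j^{-1/2}-\mathbf S_{j'}^{-1/2}\big)^2.
$$

Throughout this section, $\mathbf K=(\alpha\mathbf S^{-1}+\mathcal L_{\mathbf S})^{-1}$ with $\alpha>0$.

**Theorem 2.** *Assume (i)–(iii) and $\phi_0(0,0)=\phi_0(1,1)=0$. For all $p,\alpha>0$, some $\lambda>0$ independent of $Z_n$ gives*

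$$
\mathcal E\le C_p\Big(\frac{(\alpha s+\mathrm{cut}(\mathcal L_{\mathbf S},y))\,\mathrm{tr}_p(\mathbf K)}{n}\Big)^{p/(p+1)},
$$

*where $C_p=(b/(ac))^{p/(p+1)}\big(p^{1/(p+1)}+p^{-p/(p+1)}\big)$.*

**Proof.** The matrix $\bar f_{j,k}=\delta_{k,y_j}$ has zero loss, and $Q(\bar f)=\alpha s+\mathrm{cut}(\mathcal L_{\mathbf S},y)>0$. Theorem 1 gives $\mathcal E\le x+(M/x)^p$, with $x=\lambda Q(\bar f)/a$ and $M=bQ(\bar f)\,\mathrm{tr}_p(\mathbf K)/(acn)$. Choose $\lambda$ so that $x=(pM^p)^{1/(p+1)}$. ∎

**Definition 2.** *A decomposition into pure components is a partition of the nodes into sets $V_1,\dots,V_q$, each of which has a constant label and induces a connected subgraph $G_\ell$. Let $m_\ell=|V_\ell|$ and $s_\ell(p)=\sum_{j\in V_\ell}\mathbf S_j^p$. Let $\lambda_2(G_\ell)>0$ be the second smallest eigenvalue of $\mathcal L(G_\ell)$. When $m_\ell=1$, terms involving $\lambda_2(G_\ell)$ are omitted.*

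**Theorem 3.** *Let the loss be as in Theorem 2, fix a decomposition into pure components, and let $p\ge1$. Put*

$$
A=\Big(\sum_{\ell=1}^q\frac{s_\ell(p)/m}{m_\ell^p}\Big)^{1/p},\qquad B=\Big(\sum_{\ell=1}^q\frac{s_\ell(p)/m}{\lambda_2(G_\ell)^p}\Big)^{1/p}.
$$

*Then some $\lambda,\alpha>0$ independent of $Z_n$ give*

$$
\mathcal E\le\frac{C_p}{n^{p/(p+1)}}\Big(\sqrt{sA}+\sqrt{\mathrm{cut}(\mathcal L_{\mathbf S},y)\,B}\Big)^{2p/(p+1)}.
$$

**Proof.** Fix $j\in V_\ell$. Let $z=\mathbf S^{-1/2}\mathbf Ke_j$, and let $\bar z$ be the mean of $z$ over $V_\ell$. Discarding the nodes and edges outside $G_\ell$ and using the variational characterization of $\lambda_2$, we get

$$
\mathbf K_{j,j}=\alpha z^Tz+z^T\mathcal L(G)z\ge\alpha m_\ell\bar z^2+\lambda_2(G_\ell)(z_j-\bar z)^2.
$$

Cauchy–Schwarz, applied to $z_j=\bar z+(z_j-\bar z)$, now yields

$$
\mathbf K_{j,j}^2=\mathbf S_jz_j^2\le\mathbf S_j\Big(\frac1{\alpha m_\ell}+\frac1{\lambda_2(G_\ell)}\Big)\mathbf K_{j,j}.
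$$

Divide by $\mathbf K_{j,j}$ and apply Minkowski's inequality to obtain $\mathrm{tr}_p(\mathbf K)\le A/\alpha+B$. For $\gamma=\mathrm{cut}(\mathcal L_{\mathbf S},y)$ we have

$$
\inf_{\alpha>0}(\alpha s+\gamma)(A/\alpha+B)=\big(\sqrt{sA}+\sqrt{\gamma B}\big)^2.
$$

By Theorem 2, the stated bound holds for $\inf_{\lambda,\alpha}\mathcal E$. This infimum is attained, even when $\gamma B=0$, because $(m-n)\binom mn\mathcal E$ is always a non-negative integer. ∎

## 4 Dimension Reduction

Dimension reduction confines each column of $f$ to a subspace, which corresponds to a singular kernel. Let $\mathbf K$ be positive semidefinite. Restrict the columns, both in (1) and in the infimum of Theorem 1, to the range of $\mathbf K$, and read $\mathbf K^{-1}$ as the pseudoinverse. Inequality (2) holds on this range, and the points $u+td$ and $v-td$ stay in it. Theorem 1 therefore holds with the same proof.

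For example, take the squared loss and let $\mathbf K=\mathbf P$ be a fixed orthogonal projection of rank $r\ge1$. Then $\mathrm{tr}_1(\mathbf P)=r/m$ and $Q(\mathbf P\bar f)\le m$. Choosing $p=1$, $f=\mathbf P\bar f$ and $\lambda=\sqrt{r/n}/(4m)$ gives

$$
\mathcal E\le\frac{16}m\sum_{k=1}^K\|\mathbf P\bar f_{\cdot,k}-\bar f_{\cdot,k}\|_2^2+8\sqrt{r/n}.
$$

For spectral projections of the Laplacian, the first term is the subject of a separate approximation result [1, Theorem 4], which we neither use nor reprove.

## 5 Conclusion

We proved the Ando–Zhang oracle inequality under its original assumptions, with its original constants, and for every $p>0$. One finite step between two minimizers replaces the stability inequality and the case analysis built on it. The only tools left are the definition of convexity, the Cauchy–Schwarz inequality, and leave-one-out averaging with Markov's inequality.

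## References

[1] R. K. Ando and T. Zhang. Learning on graph with Laplacian regularization. In *Advances in Neural Information Processing Systems 19*, pages 25–32, 2006.

[2] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

[3] R. Johnson and T. Zhang. On the effectiveness of Laplacian normalization for graph semi-supervised learning. *Journal of Machine Learning Research*, 8:1489–1517, 2007.

[4] A. M. Oberman. Fast rates for semi-supervised learning via data-augmentation graph regularization. arXiv:2607.07513, 2026.

[5] T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 15(6):1397–1437, 2003.

[6] T. Zhang and R. K. Ando. Analysis of spectral kernel design based semi-supervised learning. In *Advances in Neural Information Processing Systems 18*, pages 1601–1608, 2005.
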